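# Approximation Regret in Online Contextual Influence Maximization With Costly Observations: Lower Bounds and a Nearly Matching Algorithm for Long Horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—In online contextual influence maximization with costly observations, a learner picks $k$ seeds in each of $T$ epochs, earns the number of other nodes that they influence, and pays $c>0$ per observation. The influence probabilities are unknown Hölder functions, with constant $L$ and exponent $0<\theta\le1$, of a $d$-dimensional context. Sarıtaç, Karakurt and Tekin bound the regret against a fraction $\rho<1$ of the optimal reward by $O(T^{(2\theta+d)/(3\theta+d)})$, but their lower bound concerns $\rho=1$. We determine how far their upper bound can be improved for every fixed $0<\rho<1$, for long horizons, on every network in which more than $256k/\rho$ nodes have children. Up to logarithmic factors, the minimax regret grows as $T^{d/(\theta+d)}$ under costly edge-level feedback and as $T^{(\theta+d)/(2\theta+d)}$ under costly node-level feedback. Without contexts, it is at most polylogarithmic in the first setting and of order $\sqrt T$ in the second. Under node-level feedback we also find the dependence on the network. Let $M$ be the sum of the out-degrees raised to the power $1+d/\theta$. If the $256k/\rho$ largest out-degrees contribute at most half of $M$, the minimax regret is**
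$$(kT)^{\frac{\theta+d}{2\theta+d}}\;L^{\frac{d}{2\theta+d}}\left(\frac{cM}{1-\rho}\right)^{\frac{\theta}{2\theta+d}}$$
**up to logarithmic factors and a factor $\rho^{2}$.**

***Index Terms*—Influence maximization, costly observations, approximation regret, minimax lower bounds, contextual bandits.**

## I. Introduction

A firm that advertises on a social network wants to give its product to the few users who will pass it on most widely. This is the *influence maximization* (IM) problem [2]. The firm seldom knows how likely one user is to influence another. These probabilities also vary with the product, and finding out who was influenced costs money.

Sarıtaç, Karakurt and Tekin [1] combine these features in one learning model. For each of two feedback settings, they give an algorithm with regret $O(T^{(2\theta+d)/(3\theta+d)})$, which becomes $O(T^{2/3})$ without contexts. Since offline IM is NP-hard, they use a subroutine that achieves ratio $\alpha<1$ with probability $\beta<1$, and they measure regret against the fraction $\rho=\alpha\beta$ of the optimal reward. Their $\Omega(T^{2/3})$ lower bound is for a different benchmark, $\rho=1$, on a network of disjoint edges without contexts. The best possible regret for $\rho<1$ is therefore left undetermined.

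We show that for every $\rho<1$ the optimal exponents are smaller than those in [1], and that they differ between the two settings. Informally, a learner with $\rho<1$ needs only constant *relative* accuracy. This is cheap in contexts where the best campaign spreads widely. The expensive contexts are those where the best spread has a small order $\varepsilon$. There an observation has variance of order $\varepsilon$, so about $1/\varepsilon$ observations suffice, instead of $1/\varepsilon^2$. Under edge-level feedback almost all of them are free. Under node-level feedback they must be bought, however the seeds are grouped.

Our contributions are the following. The regret bounds hold for long horizons and $k\le n/2$, where $n$ is the number of nodes.

- We prove lower bounds for every $0<\rho<1$, on every network in which more than $256k/\rho$ nodes have children. They apply to learners with unlimited computation.
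- We give an algorithm that matches both lower bounds in $T$, up to logarithmic factors. It uses the same subroutine and benchmark as [1], with polynomial additional computation.
- Under node-level feedback, the bounds also match in $c$, $k$, $L$, $1-\rho$ and the degree sequence, provided that $\rho$ is bounded away from zero and the largest degrees do not dominate $M$.
- We show that $\tilde O(k/\gamma^2)$ samples per edge determine the spreads of all $k$-sets to within $O(\gamma)$ times one plus the optimal spread, whatever the length of the cascades.

Section II reviews earlier work and Section III fixes the model. Section IV gives the estimation guarantees. Sections V and VI treat the two feedback settings, and Section VII concludes. Proofs are in the appendices.

## II. Related Work

### A. Influence Maximization

The reward in [1] excludes the seeds. This quantity is also called outward influence [3]. It is nonnegative and submodular but not monotone, and constant-ratio algorithms for such functions are given in [4]. We treat the offline algorithm as a black box.

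For cascades limited to $\tau$ steps, $O(k\tau\gamma^{-2}\log n)$ simulations suffice for relative error $\gamma$ [5], and the recent algorithm of [6] uses the same number. Theorem 1 replaces the factor $\tau$ by a logarithm, by estimating each edge separately. Costly queries in a one-shot seeding problem are studied in [7].

The proof of Theorem 1 applies the decision-tree argument of O'Donnell and Servedio [8] and Schramm and Steif [9] to the backward search of Borgs *et al.* [10]. It then reveals the samples gradually, in the spirit of [11]. Choosing a sample size from an estimate of the optimum is familiar from offline IM [12].

### B. Multi-Armed Bandits

With free feedback, online IM has $\tilde O(\sqrt T)$ regret [13]–[15]. With paid observations and the exact benchmark, the minimax order is $T^{2/3}$ for ordinary bandits [16] and for linear contextual bandits [17].

The closest precedent for our upper bounds is the small-loss bound for label-efficient prediction [18], which likewise lets a multiplicative slack reduce the number of labels. Our lower bounds use Assouad's method [19] and the usual bump construction for nonparametric bandits [20]. We know of no earlier lower bound for the model of [1] with $\rho<1$. Table I compares the results.

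**TABLE I. Exponent of $T$ in the regret for $0<\rho<1$**

| | Edge-level | Node-level |
|---|---|---|
| Upper bound in [1] | $(2\theta+d)/(3\theta+d)$ | $(2\theta+d)/(3\theta+d)$ |
| Lower bound in [1] | none | none |
| Upper and lower bounds here | $d/(\theta+d)$ | $(\theta+d)/(2\theta+d)$ |

## III. Problem Description

### A. Definition of the Influence

The network $G=(V,E)$ is a known directed graph with $n$ nodes, $m\ge1$ edges and no self-loops. Node $i$ has $\deg(i)$ children. We assume $1\le k\le n/2$.

Influence follows the independent cascade model. Given $p\in[0,1]^E$, each edge $e$ is *live* independently with probability $p_e$. The seeds are active in time slot 1, and activity crosses one live edge per slot. Let $\sigma_p(S)$ be the expected number of nodes outside $S$ that become active when $S$ is seeded, and let $\sigma_p^*=\max_{|S|=k}\sigma_p(S)$. The function $\sigma_p(S)$ is affine and nondecreasing in each $p_e$.

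In context $x\in[0,1]^d$ the probabilities are $p^x$. We write $\sigma_x$ and $\sigma^*_x$ for the corresponding spreads.

*Assumption 1:* For known $L>0$ and $0<\theta\le1$, we have $|p^x_e-p^{x'}_e|\le L\|x-x'\|^\theta$ for all $e$, $x$ and $x'$.

The context-free problem is the case $d=0$, where we take $L=\theta=1$. Throughout, $s=d/\theta$.

### B. Definition of the Reward and the Regret

The contexts $x_1,\dots,x_T$ form an arbitrary fixed sequence. In epoch $t$ the learner sees $x_t$, chooses seeds $S_t$ and buys $B_t$ observations at price $c$. There are two settings, both from [1].

*1) Costly Edge-Level Feedback:* The learner uses $k$ seeds and sees the final active set for free. It may pay to learn whether an edge leaving an active node is live.

*2) Costly Node-Level Feedback:* The learner uses at most $k$ seeds. At the end of any slot, it may pay to learn whether a node is active. Nothing else, including the reward, is revealed.

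For $0<\rho<1$, the regret is
$$R^\rho(T)=\sum_{t=1}^T\big(\rho\,\sigma^*_{x_t}-\sigma_{x_t}(S_t)\big)+c\sum_{t=1}^TB_t .$$
The $(\alpha,\beta)$-regret of [1] is $R^{\alpha\beta}(T)$. For a given network, let $\mathcal R_{\rm EL}(T)$ and $\mathcal R_{\rm NL}(T)$ be the minimax values of $\mathbb E[R^\rho(T)]$ in the two settings. The infimum is over randomized learners. The supremum is over context sequences and probabilities that satisfy Assumption 1.

An *$(\alpha,\beta)$-approximation algorithm* takes $p$ and returns a $k$-set that has spread at least $\alpha\sigma_p^*$ with probability at least $\beta$. Our upper bounds hold for every $\rho<\alpha$. This includes the benchmark of [1], where $\beta<1$. Exhaustive search has $\alpha=\beta=1$.

Order the out-degrees as $\deg_{(1)}\ge\dots\ge\deg_{(n)}$, and define
$$M=\sum_{h=1}^n\deg_{(h)}^{1+s},\qquad M_\rho=\sum_{h>256k/\rho}\deg_{(h)}^{1+s}.$$

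The letter $C$ denotes positive constants that depend only on $\theta$ and $d$. "For large $T$" means for all $T\ge T_0$. For fixed $\theta$ and $d$, the threshold $T_0$ is polynomial in $n$, $c^{\pm1}$, $L^{\pm1}$, $1/\rho$ and $1/(\alpha-\rho)$, with $\alpha=1$ in the lower bounds. The proofs state the exact conditions.

## IV. Approximation Guarantee

The analysis in [1] bounds the error in the spread by $mn$ times the largest error on an edge. We need errors that scale with the optimal spread. The first theorem treats sampling error.

*Theorem 1:* Let $\hat p_e$ be the mean of $N$ Bernoulli$(p_e)$ samples, with all $mN$ samples independent. Let $\gamma,\eta\in(0,1)$, and suppose that
$$\Lambda\ge14\,(1+\ln(mN))\ln(4n^k/\eta),\qquad N\ge\Lambda/\gamma^2 .$$
Then, with probability at least $1-\eta$, every $k$-set $S$ satisfies
$$|\sigma_{\hat p}(S)-\sigma_p(S)|\le3\gamma\sigma_p^*+\frac{\Lambda}{\gamma N}.$$

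*Proof:* See Appendix A. ∎

The additive term decays as $1/N$, and it depends on the size of the network only through logarithms. The second theorem treats the error from pooling nearby contexts.

*Theorem 2:* Let $0<\varepsilon\le\gamma k/(2n)$. Suppose that $0\le\overline p_e-\underline p_e\le\varepsilon/(k\deg(i))$ for every edge $e=(i,j)$. Then every $k$-set $S$ satisfies
$$\sigma_{\overline p}(S)-\sigma_{\underline p}(S)\le\varepsilon+\gamma\sigma^*_{\overline p}.$$

*Proof:* See Appendix A. ∎

## V. Costly Edge-Level Feedback

Our algorithm is called *Relative-Accuracy Probing* (RAP). Like the algorithms of [1], it partitions the context set and separates exploration from exploitation. However, it gives finer partitions to nodes with more children, and it stops exploring once the error is small relative to the estimated optimum.

Fix an $(\alpha,\beta)$-approximation algorithm and $\rho<\alpha$. Set
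$$\gamma=\frac{\alpha-\rho}{20},\qquad\Lambda=14\,(1+\ln(mT))\ln(12n^kT^3).$$
RAP has one parameter $\varepsilon$, which must satisfy
$$0<\varepsilon\le\min\{\gamma k/(2n),\,Lk\}.\tag{1}$$

*Cells.* Each node $i$ with children divides $[0,1]^d$ into $q_i^d$ equal cubes, where
$$q_i=\big\lceil\sqrt d\,(Lk\deg(i)/\varepsilon)^{1/\theta}\big\rceil .$$
When $d=0$, we take $q_i=1$. Within a cell, the probability of an edge leaving $i$ varies by at most $\varepsilon/(k\deg(i))$.

*Probes.* Split the edges leaving each node into at most two nonempty *bundles*, each with at most $n/2$ edges. A bundle uses the cells of its tail. To *probe* a bundle, seed its tail and $k-1$ other nodes that are not heads of the bundle. An edge of the bundle whose head stays inactive is known to be dead. Buy the outcomes of the other edges of the bundle.

*Selection.* The routine SELECT$(\hat p,N)$ runs the approximation algorithm $\lceil\beta^{-1}\ln(6T^3)\rceil$ times independently on $\hat p$. It estimates the spread of each output by simulation, and returns the set $\hat S$ with the largest estimate $\hat y$. By Hoeffding's inequality, polynomially many simulations ensure that
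$$|\hat y-\sigma_{\hat p}(\hat S)|\le1/N,\qquad\hat y\ge\alpha\sigma^*_{\hat p}-1/N\tag{2}$$
with probability at least $1-1/(3T^3)$.

**Algorithm 1: RAP, epoch $t$.**

1. For each bundle, count its earlier probes whose contexts lie in the same cell as $x_t$. Let $N$ be the smallest count.
2. If $N\ge\Lambda/\gamma^2$, form $\hat p$ by averaging the first $N$ of these probes for each bundle, and compute $(\hat S,\hat y)=\text{SELECT}(\hat p,N)$.
3. If $N\ge\Lambda/\gamma^2$ and $\Lambda/(\gamma N)\le\max\{\varepsilon,\gamma\hat y\}$, *exploit*: seed $\hat S$ and buy nothing.
4. Otherwise, *explore*: probe a bundle whose count is $N$.

### A. Upper Bound on the Regret

*Theorem 3:* Let $\rho<\alpha$ and $\varepsilon=T^{-\theta/(\theta+d)}$. Under costly edge-level feedback and for large $T$, RAP satisfies
$$\mathbb E[R^\rho(T)]\le A\,T^{\frac{d}{\theta+d}}\ln^3(nT)$$
for every context sequence. For fixed $\theta$ and $d$, the factor $A$ is polynomial in $n$, $c$, $L$ and $1/(\alpha-\rho)$.

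*Proof:* See Appendix B. ∎

### B. Lower Bound on the Regret

*Theorem 4:* Let $0<\rho<1$, and let $G$ be any network with $M_\rho>0$. There is $a>0$, independent of $T$ and $c$, such that for large $T$,
$$\mathcal R_{\rm EL}(T)\ge a\,T^{\frac d{\theta+d}}.$$
This remains true if all edge observations are free.

*Proof:* See Appendix C. ∎

Thus, for $\rho<1$, charging for edge observations does not change the exponent.

## VI. Costly Node-Level Feedback

Only the probe changes in this setting. RAP seeds the tail of the bundle alone and buys the status of each head at the end of slot 2. This reveals which edges of the bundle are live. Define
$$\Psi_T(u)=(kT)^{\frac{\theta+d}{2\theta+d}}\;L^{\frac d{2\theta+d}}\;(cu)^{\frac\theta{2\theta+d}}.$$

### A. Upper Bound on the Regret

*Theorem 5:* Let $c>0$, $\rho<\alpha$ and $\varepsilon=\Psi_T(M/(\alpha-\rho))/T$. Under costly node-level feedback and for large $T$, RAP satisfies
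$$\mathbb E[R^\rho(T)]\le C\ln^3(nT)\;\Psi_T\!\left(\frac M{\alpha-\rho}\right)$$
for every context sequence.

*Proof:* See Appendix B. ∎

### B. Lower Bound on the Regret

A learner could seed many parents of a node and test all of their edges with one purchase. The next theorem shows that, on networks where $M_\rho$ is comparable to $M$, no strategy improves substantially on RAP.

*Theorem 6:* Let $c>0$ and $0<\rho<1$, and let $G$ be any network with $M_\rho>0$. For large $T$,
$$\mathcal R_{\rm NL}(T)\ge\frac{\rho^2}{C\sqrt{\ln n}}\;\Psi_T\!\left(\frac{M_\rho}{1-\rho}\right).$$

*Proof:* See Appendix C. ∎

*Corollary 1:* Let $c>0$ and $\rho<1$, and suppose that $\rho$ and $M_\rho/M$ are bounded below by positive constants. For large $T$, up to factors polylogarithmic in $nT$,
$$\mathcal R_{\rm NL}(T)=\tilde\Theta\big(\Psi_T(M/(1-\rho))\big).$$
Without contexts, this is $\tilde\Theta\big(\sqrt{cmkT/(1-\rho)}\big)$.

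*Proof:* Combine Theorem 6 with Theorem 5 for $\alpha=\beta=1$. When $d=0$, we have $M=m$. ∎

*Remark 1:* The condition on $M_\rho/M$ holds when all out-degrees are within a constant factor of each other and $k\le\rho n/512$. For fixed $k$ and $\rho$ and large $n$, it also holds for power-law degrees $\deg_{(h)}\asymp(n/h)^{1/\nu}$ with $\nu>1$. In that case $M=\tilde\Theta(n^{\max\{1,(1+s)/\nu\}})$, so the hubs govern the regret once $1+d/\theta>\nu$.

Some condition on the network is necessary. If exactly $k$ nodes have children and no edge joins two of them, seeding them is always optimal.

*Remark 2:* The hard instances have small probabilities that depend on $T$. The lower bounds rely on the convention of [1] that seeds earn no reward. Counting the seeds would subtract $(1-\rho)kT$ from the regret of a learner that always uses $k$ of them. Nothing here contradicts [1, Th. 4], which concerns $\rho=1$.

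## VII. Conclusion

For every $0<\rho<1$ and every network with $M_\rho>0$, we determined the optimal exponent of $T$ in both feedback settings of [1]. Under node-level feedback and the conditions of Corollary 1, a single moment of the degree sequence determines the long-horizon regret up to logarithmic factors. We have not determined the dependence on the network under edge-level feedback, or the regret at short horizons.

## Appendix A: Proof of Theorems 1 and 2

Let $B(p)=1+\max_v\sigma_p(\{v\})$ be the largest expected number of nodes reachable from one node. Then
$$B(p)\le\min\{n,\;1+2\sigma_p^*\}.\tag{3}$$
Indeed, add $k-1$ uniformly random other nodes to $\{v\}$. Each node other than $v$ remains a non-seed with probability $(n-k)/(n-1)\ge1/2$. Hence $\sigma^*_p\ge\sigma_p(\{v\})/2$.

*Lemma 1:* Fix $p$ and a seed set $S$, and let $a_e=\partial\sigma_p(S)/\partial p_e$. For $e=(i,j)$,
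$$0\le a_e\le B(p)\Pr(i\text{ becomes active}).\tag{4}$$
Moreover,
$$\sum_ep_e(1-p_e)a_e^2\le B(p)\,\sigma_p(S).\tag{5}$$

*Proof:* Call $e$ *pivotal* for $v$ if $v$ becomes active when $e$ is live but not when $e$ is dead. Then $a_e=\sum_{v\notin S}\Pr(e\text{ is pivotal for }v)$.

Let $U$ be the final active set when $e$ is dead. Making $e$ live adds nodes only if $i\in U$ and $j\notin U$. The added nodes are those reachable from $j$ outside $U$. Conditioning on $U$ does not affect edges with tails outside $U$, so their expected number is at most $B(p)$. This proves (4).

For (5), let $\omega_e$ indicate that $e$ is live. For $v\notin S$, let $I_v$ indicate that $v$ becomes active. Let $J_{v,e}$ indicate that the head of $e$ equals $v$ or has a live path to $v$. Define
$$Z_v=\sum_ea_eJ_{v,e}(\omega_e-p_e).$$
Search backward from $v$, examining once each edge that enters a discovered node. The search examines exactly the edges with $J_{v,e}=1$, and it chooses each edge using only earlier outcomes. Thus $Z_v$ is the final value of a martingale, and
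$$\mathbb E[Z_v^2]=\sum_ep_e(1-p_e)a_e^2\,\mathbb E[J_{v,e}].$$
Write $W$ for the left side of (5). Since $\sum_v\mathbb E[J_{v,e}]\le B(p)$, we get $\sum_{v\notin S}\mathbb E[Z_v^2]\le B(p)W$.

The indicator $J_{v,e}$ does not depend on $\omega_e$, and it equals 1 whenever $e$ is pivotal for $v$. Therefore
$$\mathbb E[I_vJ_{v,e}(\omega_e-p_e)]=p_e(1-p_e)\Pr(e\text{ is pivotal for }v).$$
It follows that $\sum_{v\notin S}\mathbb E[I_vZ_v]=W$. The Cauchy–Schwarz inequality gives $W^2\le\sigma_p(S)B(p)W$. ∎

We use Freedman's inequality [21] in the following form. Suppose that a martingale has increments bounded by $b$ in absolute value, and that its conditional variances sum to at most $v$. Then its final value differs from its initial value by at least $y$ with probability at most $2\exp(-y^2/(2v+2by/3))$.

*Proof of Theorem 1:* Reveal the $mN$ samples one at a time, each time choosing an unrevealed sample uniformly. Let $p^{(t)}$ be the conditional expectation of $\hat p$ after $t$ steps. Revealing a sample $\omega$ of edge $e$ changes only $p_e^{(t)}$, by $(\omega-p_e)/N$. Since the spread is affine in each coordinate,
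$$X_t(S)=\sigma_{p^{(t)}}(S)$$
is a martingale from $\sigma_p(S)$ to $\sigma_{\hat p}(S)$. By (4), its next increment is at most $B(p^{(t)})/N$ in absolute value.

Suppose that $r$ samples remain, of which $u_e$ belong to $e$. The number $p_e^{(t)}$ is a convex combination of points of $[0,1]$ in which $p_e$ has weight $u_e/N$. Concavity of $z(1-z)$ gives
$$p_e^{(t)}(1-p_e^{(t)})\ge\frac{u_e}N\,p_e(1-p_e).$$
Evaluate the derivatives $a_e$ at $p^{(t)}$. By (5), the conditional variance of the next increment is
$$\sum_e\frac{u_e}r\cdot\frac{p_e(1-p_e)a_e^2}{N^2}\le\frac{B(p^{(t)})X_t(S)}{rN}.\tag{6}$$

Put $B=B(p)$ and $H=1+\ln(mN)$. For each set $S$ of size 1 or $k$, put
$$y_S=\gamma\sigma_p(S)+\frac{\Lambda B}{\gamma N}.$$
Stop all these martingales as soon as one of them satisfies $|X_t(S)-X_0(S)|>y_S$.

Before that time, the bounds for singletons give $B(p^{(t)})\le3B$. Also $X_t(S)\le2y_S/\gamma$. Each stopped martingale therefore has increments at most $3B/N$. By (6), its conditional variances sum to at most $6y_SBH/(\gamma N)$. It deviates by $y_S$ or more with probability at most
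$$2\exp\left(-\frac{y_S\gamma N}{14BH}\right)\le2e^{-\Lambda/(14H)}\le\frac\eta{2n^k}.$$
There are at most $2n^k$ sets, so with probability at least $1-\eta$ no stop occurs. Finally, (3) and $\Lambda/(\gamma N)\le\gamma$ give $y_S\le3\gamma\sigma_p^*+\Lambda/(\gamma N)$ for every $k$-set. ∎

*Proof of Theorem 2:* Integrate (4) along the segment from $\underline p$ to $\overline p$, bounding both of its factors by their values at $\overline p$. The edges leaving any one node change by at most $\varepsilon/k$ in total. By (3),
$$\sigma_{\overline p}(S)-\sigma_{\underline p}(S)\le B(\overline p)\,\frac\varepsilon k\,(k+\sigma^*_{\overline p})\le\varepsilon(1+2\sigma^*_{\overline p})+\frac{\varepsilon n}k\sigma^*_{\overline p}.$$
The result follows because $(2+n/k)\varepsilon\le2n\varepsilon/k\le\gamma$. ∎

## Appendix B: Proof of Theorems 3 and 5

*Lemma 2:* Suppose that (1) holds. With probability at least $1-1/T$, both of the following hold in every epoch, in either feedback setting.

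(a) If RAP exploits, then $\rho\sigma^*_{x_t}-\sigma_{x_t}(S_t)\le8\varepsilon$.

(b) If RAP explores with $N\ge\Lambda/\gamma^2$, then $\sigma^*_{x_t}\le2\Lambda/(\alpha\gamma^2N)$.

*Proof:* For each edge $e$, each cell of its tail and each $r\le T$, draw an independent uniform variable on $[0,1]$. At the $r$th probe of $e$ in that cell, declare $e$ live if this variable is at most the current probability of $e$. This reproduces the law of the process.

Fix $t$ and $N$ with $\Lambda/\gamma^2\le N\le T$. Write $\sigma=\sigma_{x_t}$ and $\sigma^*=\sigma^*_{x_t}$. Let $\underline p_e$ and $\overline p_e$ be the infimum and supremum of $p_e^x$ over the cell that contains $x_t$. Comparing the first $N$ uniform variables with $\underline p$ and with $\overline p$ gives two empirical vectors. If RAP forms $\hat p$ in epoch $t$ with this $N$, then $\hat p$ lies between them.

Apply Theorem 1 to both vectors with $\eta=1/(3T^3)$. By a union bound, with probability at least $1-1/T$ its conclusion holds for all $t$ and $N$, and (2) holds in every call of SELECT. We work on this event.

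Theorem 2 gives $\sigma^*_{\overline p}\le(\sigma^*+\varepsilon)/(1-\gamma)$. Recall that $\gamma\le1/20$. Monotonicity and Theorems 1 and 2 now give, for every $k$-set $S$,
$$|\sigma_{\hat p}(S)-\sigma(S)|\le\varepsilon+4\gamma\sigma^*_{\overline p}+\frac\Lambda{\gamma N}\le5\gamma\sigma^*+2\varepsilon+\frac\Lambda{\gamma N}.$$
Put $\xi=2\varepsilon+2\Lambda/(\gamma N)$. By (2),
$$(\alpha-5\gamma)\sigma^*-\xi\;\le\;\hat y\;\le\;\sigma(\hat S)+5\gamma\sigma^*+\xi.\tag{7}$$

Suppose that RAP exploits. If $\Lambda/(\gamma N)\le\varepsilon$, then $\xi\le4\varepsilon$. Otherwise $\xi\le2\varepsilon+2\gamma\hat y$, and the second inequality in (7) gives $\hat y\le2\sigma^*+3\varepsilon$. In both cases $\xi\le4\varepsilon+4\gamma\sigma^*$. Hence
$$\sigma(\hat S)\ge(\alpha-10\gamma)\sigma^*-2\xi\ge(\alpha-18\gamma)\sigma^*-8\varepsilon\ge\rho\sigma^*-8\varepsilon.$$
This proves (a).

Suppose that RAP explores. Then $\hat y<\Lambda/(\gamma^2N)$ and $\xi<4\Lambda/(\gamma N)$. Since $\alpha-5\gamma\ge3\alpha/4$, the first inequality in (7) gives (b). ∎

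We now add up the regret. Let $P=\sum_i\deg(i)q_i^d$, where the sum is over nodes with children. By (1),
$$P\le CM(Lk/\varepsilon)^s.\tag{8}$$
There are at most $P$ pairs consisting of a bundle and one of its cells. The successive probes of one pair occur with $N=0,1,2,\dots$.

Let $F$ be the expected sum of $\sigma^*_{x_t}$ over the exploration epochs. Each pair has at most $2\Lambda/\gamma^2$ probes with $N<\Lambda/\gamma^2$, and each of these contributes at most $n$. Lemma 2(b) bounds the other probes. The failure event contributes at most $n$ in expectation. Thus
$$F\le\frac{2P\Lambda}{\gamma^2}\left(n+\frac{1+\ln T}\alpha\right)+n.\tag{9}$$
By Lemma 2(a), the expected regret apart from observation costs is at most $8\varepsilon T+n+F$. Note also that $\Lambda\le Ck\ln^2(nT)$.

*Proof of Theorem 3:* A probe buys at most one observation for each active non-seed. Its conditional expected cost is therefore at most $c\sigma^*_{x_t}$, and
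$$\mathbb E[R^\rho(T)]\le8\varepsilon T+n+(1+c)F.$$
Take $T$ large enough for (1). Since $\varepsilon T=\varepsilon^{-s}=T^{d/(\theta+d)}$, the theorem follows from (8) and (9). ∎

*Proof of Theorem 5:* The choice of $\varepsilon$ means that
$$\varepsilon^{2+s}=\frac{cMk^{1+s}L^s}{(\alpha-\rho)T}.$$
Take $T$ large enough that (1) holds and $\varepsilon\le c\alpha\gamma/n$.

Since $\varepsilon\le\gamma$, RAP always exploits when $N\ge\Lambda/(\gamma\varepsilon)$. Each pair is therefore probed at most $2\Lambda/(\gamma\varepsilon)$ times. By (8), the total observation cost is at most
$$\frac{2cP\Lambda}{\gamma\varepsilon}\le C\ln^2(nT)\,\frac{cMk^{1+s}L^s}{(\alpha-\rho)\varepsilon^{1+s}}=C\varepsilon T\ln^2(nT).\tag{10}$$
Because $n/(\alpha\gamma)\le c/\varepsilon$, inequality (9) shows that $n+F$ is at most $C\ln(nT)$ times the left side of (10). The expected regret is thus at most $C\varepsilon T\ln^3(nT)$. ∎

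## Appendix C: Proof of Theorems 4 and 6

We fix a learner and bound its expected regret on a random instance. Put $\delta=1-\rho$.

*First Step: A Subnetwork*

Since $\sum_{h=2}^n1/h\le\ln n$, some $h>256k/\rho$ satisfies $h\deg_{(h)}^{1+s}\ge M_\rho/\ln n$. Mark each of the $h$ nodes of largest out-degree independently with probability $1/4$. Keep a marked node if at most half of its children are marked. By Markov's inequality, each of the $h$ nodes is kept with probability at least $1/8$.

Fix an outcome with $\ell\ge h/8$ kept nodes, and call them *sources*. Each source has at least $D=\lceil\deg_{(h)}/2\rceil\ge1$ edges to nodes that are not sources. Choose $D$ such edges per source, and give every other edge probability zero. Every cascade then ends by slot 2, and
$$\pi:=\frac k\ell\le\frac\rho{32},\qquad\ell D^{1+s}\ge\frac{M_\rho}{2^{4+s}\ln n}.\tag{11}$$

*Second Step: The Random Instance*

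We will choose $\Delta>0$ such that
$$\Delta\le\min\{L,\;\delta^2/(8k)\},\qquad(L/\Delta)^s\le T.\tag{12}$$
Set $p_0=\rho\Delta/(8\delta)$ and $p_1=p_0+\Delta$. Then $p_1\le\Delta/\delta$ and $kp_1\le1/8$.

Divide $[0,1]^d$ into $K=q^d$ equal cubes, where $q=\lfloor(L/\Delta)^{1/\theta}\rfloor$. We have $2^{-d}(L/\Delta)^s\le K\le T$. The contexts cycle through the centers of the cubes, so each center appears at most $2T/K$ times.

For each center $z$ and source $i$, draw an independent Bernoulli$(\pi)$ bit $b_{z,i}$. Call $i$ *good at $z$* if $b_{z,i}=1$. Each chosen edge leaving $i$ has probability
$$p_e^x=p_0+\max_z\;b_{z,i}\,\big(\Delta-L\|x-z\|^\theta\big)_+ .$$
Assumption 1 holds because $\theta\le1$. Distinct centers are at least $1/q$ apart, so $p_e^z=p_0+\Delta b_{z,i}$.

*Third Step: Regret in Terms of Information*

The number $\Gamma$ of good sources at a center has mean $k$ and variance at most $k$. Hence
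$$\mathbb E[\min\{k,\Gamma\}]=k-\tfrac12\mathbb E|\Gamma-k|\ge k/2.$$
Seed $k$ sources, including as many good ones as possible. If the probabilities entering a node from these seeds sum to $\lambda\le kp_1$, the node is activated with probability at least $\lambda-\lambda^2/2$. The quadratic terms sum to at most $k^2Dp_1^2/2\le kD\Delta/16$. Thus
$$\mathbb E[\sigma^*_{x_t}]\ge kD\,(p_0+7\Delta/16).$$
Let $W_t$ be the number of sources in $S_t$ that are good at $x_t$. A union bound gives $\sigma_{x_t}(S_t)\le D(kp_0+\Delta W_t)$. Since $\delta p_0=\rho\Delta/8$,
$$\mathbb E[\rho\sigma^*_{x_t}-\sigma_{x_t}(S_t)]\ge D\Delta\,\big(5\rho k/16-\mathbb E[W_t]\big).\tag{13}$$

Let $\mathbb P^-_{z,i}$ and $\mathbb P^+_{z,i}$ be the joint laws of the other bits, the learner's randomness and its observations, given $b_{z,i}=0$ and $b_{z,i}=1$ respectively. Under $\mathbb P^-_{z,i}$, the expectation of a nonnegative variable is at most twice its unconditional expectation, because $\pi\le1/2$. Define
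$$I_{z,i}=\mathrm{KL}(\mathbb P^-_{z,i}\,\|\,\mathbb P^+_{z,i}),\qquad I=\sum_{z,i}I_{z,i}.$$
Pinsker's inequality gives
$$\mathbb E[W_t]=\pi\sum_i\mathbb P^+_{x_t,i}(i\in S_t)\le2\pi k+\frac k\ell\sum_i\sqrt{I_{x_t,i}/2}.$$
By Jensen's inequality and (11), the average of the right side over $t$ is at most $\rho k/16+k\sqrt{I/(K\ell)}$. Write $Y=kD\Delta T$, and let $Q$ be the expected number of purchases. Summing (13) yields
$$\mathbb E[R^\rho(T)]\ge Y\left(\frac\rho4-\sqrt{\frac I{K\ell}}\right)+cQ.\tag{14}$$

It remains to bound $I$. We use the chain rule for KL divergence and the bound
$$\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u')\big)\le\frac{(u-u')^2}{u'(1-u')}.$$

*Fourth Step: Edge-Level Feedback*

Give the learner, free of charge, the outcomes of all edges leaving its seeds. These determine the final active set and everything that it could buy.

An epoch at $z$ in which $i$ is seeded contributes at most $D\Delta^2/(p_1(1-p_1))\le2D\Delta$ to $I_{z,i}$. Other epochs contribute nothing. Pass from $\mathbb P^-_{z,i}$ to the unconditional law and sum over $(z,i)$. This gives $I\le4Y$. Choose
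$$\Delta^{1+s}=\frac{\rho^2\ell L^s}{2^{d+8}\,kDT}.$$
Condition (12) holds for large $T$, and $I\le\rho^2K\ell/64$. By (14), the expected regret is at least $\rho Y/8$. This is a positive constant times $T^{s/(1+s)}=T^{d/(\theta+d)}$, which proves Theorem 4. ∎

*Fifth Step: Node-Level Feedback*

Given the bits and the seeds of an epoch, the statuses of distinct nodes are independent. An answer is already determined by the past unless it is the first query in the epoch, at slot 2 or later, of a non-seed that has a chosen edge from a seed.

Consider such a query at context $z$. Suppose that the queried node has chosen edges from $j\ge1$ seeded sources. The query contributes to $I_{z,i}$ only if $i$ is one of these $j$ sources. Changing $b_{z,i}$ changes the probability of a positive answer by at most $\Delta$. Whatever the bits are, that probability lies between
$$1-(1-p_0)^j\ge jp_0/2\qquad\text{and}\qquad kp_1\le1/2.$$
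The query therefore contributes at most $4\Delta^2/(jp_0)$ to $I_{z,i}$.

Pass from each $\mathbb P^-_{z,i}$ to the unconditional law, and then sum over $(z,i)$. Each query is counted $j$ times, so the factor $j$ cancels:
$$I\le\frac{8\Delta^2}{p_0}\,Q=\frac{64\,\delta\Delta}\rho\,Q.$$
The arithmetic–geometric mean inequality now gives
$$Y\sqrt{\frac I{K\ell}}\le cQ+\frac{16\,\delta\Delta Y^2}{\rho\,cK\ell}.\tag{15}$$
Choose
$$\Delta^{2+s}=\frac{\rho^2c\,\ell L^s}{2^{d+7}\,\delta kDT}.$$
Again (12) holds for large $T$. Since $K\ge2^{-d}(L/\Delta)^s$, the last term of (15) is at most $\rho Y/8$. By (14),
$$\mathbb E[R^\rho(T)]\ge\frac{\rho Y}8=\frac\rho8\,(kT)^{\frac{1+s}{2+s}}\left(\frac{\rho^2c\,L^s\,\ell D^{1+s}}{2^{d+7}\,\delta}\right)^{\frac1{2+s}}.$$
Some fixed instance has at least this expected regret. Substituting (11) and using $1/(2+s)\le1/2$ proves Theorem 6. ∎
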